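# On Forecasting Simultaneously for All Binary and Separable Convex Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Painsky and Wornell showed that the Kullback–Leibler (KL) divergence dominates the divergence of every smooth, convex, proper binary loss. That guarantee is relative to the true probability, and it does not carry over to comparisons among imperfect models. We prove a form of universality that needs no assumption on the data. For binary outcomes and a known horizon $T$, a single forecaster has regret at most
$$\Lambda\,[\ln N+2\ln\ln T+O(\ln\ln N)]$$
against $N\ge4$ arbitrary experts, on every sequence and for every continuously differentiable convex proper loss at once. Here $\Lambda$ is the best constant in the KL inequality, and $\Lambda\ln N$ is the classical guarantee for a known loss. The best earlier bound we know for this class grows as $T^{1/3}$. We show that $\ln N+2\ln\ln T$ is asymptotically optimal for $4\le N\le2^{\sqrt T}$, and we derive PAC-Bayes oracle inequalities for estimators that do not depend on the loss. Up to a factor of two, the upper bounds extend to separable convex losses on $m$ symbols, with $mT$ in place of $T$. Without separability, polynomial regret is unavoidable for $m\ge4$.

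## I. Introduction

A weather service receives rain probabilities from $N$ numerical models, none of which is exactly right, and publishes one number. Its users score that number by different measures, which the service does not know. Each user would like the forecast to be nearly as good as the model that is best *by that user's measure*.

Painsky and Wornell [1], [2] proposed the log-loss as a universal design criterion. They proved that its excess risk controls that of every smooth, convex, proper binary loss, and they extended this to separable losses on larger alphabets. Their excess risks are measured from the true probability. When all the models are wrong, the best model for the log-loss can be a poor one for the quadratic loss. Optimizing the log-loss can then leave linear quadratic-loss regret (Section IV). Similarly, the PAC-Bayes bound proposed in [1] and developed in [2] controls an unknown loss through the log-loss. It does not compare with the best predictor for the unknown loss.

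In this work we show that the same family of losses can still be served by one forecaster. For binary outcomes, not knowing the loss leaves the leading constant unchanged and adds only doubly logarithmic terms. We determine the added term in the horizon, $2\ln\ln T$, including its constant.

For one known loss of this family, the optimal regret is asymptotically $\Lambda\ln N$ [3], [4]. Chernov and Vovk [5] handle $n$ given mixable losses by replacing $N$ with $nN$. Their defensive forecasting argument [5], [6] is the starting point of our construction. Guarantees for infinite families of losses are studied as omniprediction [7], where regret $\tilde O(\sqrt{T\ln N})$ is attainable for bounded binary proper losses [8]. The closest result is that of Liu, Luo and Ratliff [9]. They obtain $\tilde O(\Lambda T^{1/3}(\ln N)^{2/3})$ for all mixable binary proper losses, a larger class that contains the convex ones. Faster simultaneous rates are known in U-calibration [10], [11], where the competitors are constant forecasts.

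## II. Basic Definitions

Logarithms are natural. A binary loss $l(y,q)=l_y(q)$ scores a forecast $q\in[0,1]$ against an outcome $y\in\{0,1\}$. It is *proper* if, when $Y\sim\mathrm{Bernoulli}(p)$, the expected loss is minimized at $q=p$. We normalize $l_0(0)=l_1(1)=0$, which does not affect regrets.

We call $l$ *admissible* if it is proper, convex in $q$, continuous from $[0,1]$ to $[0,\infty]$, finite and continuously differentiable on $(0,1)$, and not identically zero.

By [12], such a loss has a weight function $w\ge0$. In terms of its *relative curvature* $\lambda(s)=s(1-s)w(s)$, it equals
$$l^\lambda_0(q)=\int_0^q\frac{\lambda(s)}{1-s}\,ds,\qquad l^\lambda_1(q)=\int_q^1\frac{\lambda(s)}{s}\,ds. \tag{1}$$
Conversely, (1) defines a nonnegative proper loss for every bounded measurable $\lambda\ge0$. Its excess risk is
$$D^\lambda(p\|q)=\int_p^q\frac{(s-p)\lambda(s)}{s(1-s)}\,ds. \tag{2}$$
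The log-loss has $\lambda\equiv1$, and then $D^\lambda=D_{\rm KL}$. For continuous $\lambda$, convexity of the loss means that
$$\frac{\lambda(s)}{1-s}\ \text{is nondecreasing},\qquad \frac{\lambda(s)}{s}\ \text{is nonincreasing}, \tag{3}$$
as in [1], [13].

Put $\Lambda=\sup_s\lambda(s)$. By (2), this is the least constant with $D^\lambda\le\Lambda D_{\rm KL}$. By (3), it is at most $w(1/2)/2$, the constant of [1].

On an alphabet of $m\ge2$ symbols, a forecast $q$ is a probability vector. A *separable admissible* loss has the form
$$l(y,q)=\sum_{i=1}^m l^\lambda_{\mathbb 1\{y=i\}}(q_i), \tag{4}$$
where $l^\lambda$ is admissible. These are the losses of the separable Bregman divergences $D_g$ that are convex in their second argument, as considered in [1]. The correspondence is $\lambda(s)=s(1-s)g''(s)$.

Forecasting lasts $T$ rounds. In round $t$, each expert $f$ in a family $\mathcal F$ announces $f_t$, the forecaster announces $q_t$, and the outcome $y_t$ is revealed. Advice and outcomes are arbitrary, and advice is measurable in $f$. The forecaster knows $T$ and a prior $\pi$ on $\mathcal F$, but not the loss. For a distribution $\rho$ on $\mathcal F$, define
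$$R_T(l,\rho)=\sum_{t=1}^T l(y_t,q_t)-E_{f\sim\rho}\sum_{t=1}^T l(y_t,f_t).$$
We write $K=D_{\rm KL}(\rho\|\pi)$ and assume that it is finite. Comparing with one of $N$ experts under the uniform prior corresponds to $K=\ln N$. Finally, let
$$\Psi(K,L)=K+2\ln L+6\ln(1+K)+27.$$

## III. Main Result

**Theorem 1.** *For every $T\ge2$ and every prior $\pi$ there is a deterministic binary forecaster with the following property. On every sequence of advice and outcomes, for all admissible losses $l$ and all $\rho$,*
$$R_T(l,\rho)\le\Lambda\,\Psi\big(K,\ln(4T)\big).$$

Appendix A contains the proof, whose idea is as follows. Up to scale, a loss with bounded relative curvature is an average of log-losses that are switched off on a random set of probabilities. Convexity lets us choose the law of this set close, in KL divergence, to one fixed prior. The unknown loss can then be treated as a second PAC-Bayes parameter, alongside the unknown expert.

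The dependence on the horizon cannot be removed.

**Theorem 2.** *Let $T$ exceed an absolute constant, and let $4\le N\le2^{\sqrt T}$. For every binary forecaster there are advice from $N$ experts, an outcome sequence and an admissible loss with $\Lambda=1$ for which the regret to some expert is at least*
$$\ln N+2\ln\ln T-2\ln\ln\ln T-12.$$
*For randomized forecasters this holds in expectation.*

The proof is in Appendix B. Together, the two theorems show that the minimax value of $\sup_l R_T/\Lambda$ is
$$(1+o(1))(\ln N+2\ln\ln T)$$
as $T\to\infty$, uniformly over this range of $N$.

We turn to statistical learning. Let $\mathcal F$ consist of predictors $f:\mathcal X\to[0,1]$, with $(f,x)\mapsto f(x)$ measurable, and write $\mathcal R_l(f)=E\,l(Y,f(X))$.

**Corollary 3.** *Given a prior $\pi$ and $n\ge2$ i.i.d. samples from any law of $(X,Y)$, put $L=\ln(4n)$. There are estimators $\bar q$ and $\tilde q$, neither depending on the loss, with the following properties.*

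*(a) For every admissible $l$ and every fixed $\rho$,*
$$E\,\mathcal R_l(\bar q)\le E_\rho\mathcal R_l(f)+\frac{\Lambda\Psi(K,L)}{n}.$$

*(b) For each $\zeta\in(0,1)$, with probability at least $1-\zeta$, simultaneously for all admissible $l$ and all $\rho$,*
$$\mathcal R_l(\tilde q)\le E_\rho\mathcal R_l(f)+\frac{c\,\Lambda L}{n}\Big(K+\ln L+\ln\frac1\zeta\Big),$$
*where $c$ is an absolute constant.*

Appendix C proves the corollary. The competitor $\rho$ may differ from loss to loss, and no predictor in $\mathcal F$ needs to be correct.

Larger alphabets cost very little as long as the loss is separable.

**Theorem 4.** *For every $m,T\ge2$ and every $\pi$ there is a forecaster on $m$ symbols such that, on every sequence, for all separable admissible losses and all $\rho$,*
$$R_T(l,\rho)\le2\Lambda\,\Psi\big(K,\ln(2mT)\big).$$
*Corollary 3 also holds for these losses, with $2\Lambda$ in place of $\Lambda$ and $L=\ln(2mn)$.*

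This is proved together with Theorem 1 and Corollary 3. The last result, proved in Appendix D, shows that separability is essential.

**Theorem 5.** *For every $m\ge4$ there is $c_m>0$ such that the following holds for all $T\ge1$. For every forecaster on $m$ symbols there are two experts, an outcome sequence and a smooth convex proper loss with excess risk at most $D_{\rm KL}$, for which the regret to one of the experts is at least*
$$c_mT^{1-2/(m-1)}.$$
*For randomized forecasters this holds in expectation.*

## IV. Illustrations

The first example shows why a new forecaster is needed. Let the outcomes be i.i.d. Bernoulli$(0.1)$, and let two experts always predict $0.01$ and $0.3$. Their expected log-losses are about $0.470$ and $0.441$. The Bayes mixture therefore converges to the second expert, while keeping its log-loss regret below $\ln2$. However, the experts' quadratic excess risks are $0.0081$ and $0.04$. The quadratic-loss regret of the mixture is thus $(0.0319+o(1))T$ almost surely.

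The second example shows which losses are responsible for the term $\ln\ln T$. The table applies the intermediate estimate (8) of Appendix A to the forecaster of Theorem 1.

| Loss | $\lambda(s)$ | $\Lambda$ | Regret bound |
|---|---|---|---|
| Logarithmic | $1$ | $1$ | $K+7$ |
| Quadratic | $2s(1-s)$ | $1/2$ | $K/2+O(\ln(2+K))$ |
| Flattened logarithmic, $0<a,b\le\frac12$ | $\min\{1,\frac sa,\frac{1-s}b\}$ | $1$ | $\Psi(K,\ln(4T))$ |

The first two bounds do not depend on $T$. In the first row the sum in (8) vanishes, and we may let $\varepsilon\to0$. In the second it is bounded uniformly in $T$, because $\lambda$ and its derivative decay exponentially on the logit scale.

The losses in the third row agree with the log-loss except near the endpoints. Each of their two cutoffs can lie at any of about $\ln T$ relevant scales, and locating each one costs $\ln\ln T$. These are the losses used in Theorem 2.

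## V. Conclusions and Discussion

For binary and separable convex proper losses, one forecaster can compete with the best model under every measure, even when all the models are wrong. The KL inequality makes each log-loss with parts switched off a valid test of the forecaster. Convexity keeps the cost of combining these tests doubly logarithmic. On four or more symbols, Theorem 5 shows that domination by the KL divergence and convexity are not enough without separability.

We have not determined the rate for nonseparable losses on three symbols. We also do not know whether the term $\ln(1+K)$ in Theorem 1, or the factor $L$ in Corollary 3(b), is necessary.

## Appendix A: Proof of Theorems 1 and 4

We treat both theorems together. In the binary case, take $m=2$ with symbols $0,1$, identify $q$ with $(1-q,q)$, and put $J=\{1\}$ and $\kappa=1$. In the separable case, let $J$ be the whole alphabet and put $\kappa=2$. In both cases
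$$l^\lambda(y,q)=\sum_{i\in J}l^\lambda_{\mathbb 1\{y=i\}}(q_i).$$
This loss is proper, and it is linear in $\lambda$.

### 1) An exponential inequality

The following is a form of the supermartingale property in [5], [6].

**Lemma 6.** *Suppose that $0\le\lambda\le1$ and that $\lambda$ vanishes near $0$ and $1$. Then for all probability vectors $p,f$,*
$$\sum_y p_y\exp\frac{l^\lambda(y,p)-l^\lambda(y,f)}{\kappa}\le1.$$

*Proof.* Call the sum $Z$, and let $r_y$ be its $y$th term divided by $Z$. By properness and then (2),
$$\begin{aligned}\ln Z&=\frac1\kappa\sum_y r_y\big[l^\lambda(y,p)-l^\lambda(y,f)\big]-D_{\rm KL}(r\|p)\\&\le\frac1\kappa\sum_{i\in J}D^1(r_i\|p_i)-D_{\rm KL}(r\|p).\end{aligned}$$
In the binary case the last expression is zero.

In the separable case we need $\sum_iD^1(r_i\|p_i)\le2D_{\rm KL}(r\|p)$. This is equivalent to the concavity of the Bethe entropy [14], and we include a proof. Restrict to the common support of $r$ and $p$, which we may assume has at least two points. Comparing second derivatives along the segment from $p$ to $r$, it suffices to show that
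$$\sum_i\frac{(1-2z_i)v_i^2}{z_i(1-z_i)}\ge0$$
for positive probability vectors $z$ and zero-sum vectors $v$.

This is clear if all $z_i\le1/2$. Otherwise, say $z_1=1-a$ with $a<1/2$. For $i\ne1$ we have $z_i\le a$, so
$$\frac{1-2z_i}{1-z_i}\ge\frac{1-2a}{1-a}.$$
Also $\sum_{i\ne1}v_i^2/z_i\ge v_1^2/a$ by Cauchy–Schwarz. The terms with $i\ne1$ therefore sum to at least $(1-2a)v_1^2/(a(1-a))$, which is minus the first term. $\square$

### 2) The forecaster

Set
$$\delta=\frac1{2mT},\quad L=\ln\frac1\delta,\quad B=\ln\frac{1-\delta}{\delta},\quad M=2\lceil TL^2\rceil,\quad h=\frac{2B}M.$$
Then $1<B<L$, $L>2$ and $h\le1/(TL)<1/4$.

Use the logit coordinate $x=\ln(s/(1-s))$. The points $x_j=-B+jh$, for $0\le j\le M$, divide the probability interval $[\delta,1-\delta]$ into cells $I_1,\dots,I_M$. For $b\in\{0,1\}^M$, let $l^b$ be the loss with relative curvature $\sum_jb_j\mathbb 1_{I_j}$. It is bounded and continuous.

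Let $\nu$ be the following Markov law on $b$. The bit $b_1$ is fair, and $b_{j+1}\ne b_j$ with probability
$$\theta_j=\frac h{10}\max\{e^{-|x_j|},1/B\},\qquad1\le j<M.$$
Such priors are familiar from tracking experts over time [15]. Here the chain runs over probability levels. Since $x_j\in h\mathbb Z$,
$$\sum_j\theta_j\le\frac{(h+2)+2}{10}<\frac12.$$

The forecaster computes auxiliary forecasts $p_t$. Define
$$\xi_t(b,f)=\frac{l^b(y_t,p_t)-l^b(y_t,f_t)}\kappa,\qquad S_t=E_{\nu\times\pi}\exp\sum_{\tau\le t}\xi_\tau(b,f),$$
so that $S_0=1$. In round $t$, let $S(y,p)$ be the value that $S_t$ would take if $p_t=p$ and $y_t=y$. It is continuous in $p$, and Lemma 6 gives
$$\sum_yp_yS(y,p)\le S_{t-1}. \tag{5}$$

There is a $p$ with $S(y,p)\le S_{t-1}$ for every $y$. To see this, put $a_y(p)=(S(y,p)-S_{t-1})_+$. By Brouwer's theorem, the map
$$p\mapsto\frac{p+a(p)}{1+\sum_ya_y(p)}$$
has a fixed point, at which $a(p)$ is a multiple of $p$. A positive multiple would contradict (5), so $a(p)=0$.

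Let $p_t$ be the lexicographically first such point, and announce
$$q_t=(1-m\delta)p_t+\delta\mathbf 1.$$
Then $S_T\le1$ on every sequence. The variational formula for the KL divergence gives, for every law $Q$ on $b$ and every $\rho$,
$$E_{Q\times\rho}\sum_{t=1}^T\xi_t(b,f)\le K+D_{\rm KL}(Q\|\nu). \tag{6}$$

### 3) Representing a convex loss

Fix an admissible loss, and regard $\lambda$ as a function of $x$. By (3), $\lambda$ is positive, $\ln\lambda$ is 1-Lipschitz, and almost everywhere
$$-s\le(\ln\lambda)'(x)\le1-s.$$
In particular $-\Lambda e^x\le\lambda'(x)\le\Lambda e^{-x}$. Writing $|\lambda'|=\lambda'+2(\lambda')_-$ on the left and $|\lambda'|=-\lambda'+2(\lambda')_+$ on the right, we obtain for every real $a$
$$\int_{-\infty}^{a}|\lambda'|\,dx\le\Lambda(1+2e^a),\qquad\int_{-a}^\infty|\lambda'|\,dx\le\Lambda(1+2e^a). \tag{7}$$

Put $\lambda_j=e^{-h/2}\lambda(x_j-h/2)$ and $\hat\lambda=\sum_j\lambda_j\mathbb 1_{I_j}$. The Lipschitz property gives $0\le\lambda-\hat\lambda\le h\Lambda$ on the cells.

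**Lemma 7.** *Let $0<\varepsilon\le1$ and $\Lambda'=(1+\varepsilon)\Lambda$. There is a law $Q$ such that $l^{\hat\lambda}=\Lambda'E_Ql^b$ and*
$$\Lambda'D_{\rm KL}(Q\|\nu)\le\Lambda\big[2\ln L+6\ln(1/\varepsilon)+21\big].$$

*Proof.* Write $\Delta_j=\lambda_{j+1}-\lambda_j$. Let $Q$ be the Markov chain with $Q(b_1=1)=\lambda_1/\Lambda'$ and the following transitions.

- If $\Delta_j\ge0$, it moves from $0$ to $1$ with probability $r_j=\Delta_j/(\Lambda'-\lambda_j)$.
- If $\Delta_j<0$, it moves from $1$ to $0$ with probability $r_j=|\Delta_j|/\lambda_j$.
- It makes no other switches.

By induction, $Q(b_j=1)=\lambda_j/\Lambda'$, which proves the identity. The unconditional probability of a switch at step $j$ is $|\Delta_j|/\Lambda'$.

The Lipschitz property gives $|\Delta_j|\le h\max\{\lambda_j,\lambda_{j+1}\}$. Hence $r_j\le h/\varepsilon$ in both cases, and
$$\ln\frac{r_j}{\theta_j}\le\ln\frac{10}\varepsilon+\min\{|x_j|,\ln B\}.$$

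We now apply the chain rule for the KL divergence. The first bit contributes at most $\ln2$. For the transitions we use
$$D^1(r\|\theta)\le r\ln\frac r\theta+\ln\frac1{1-\theta},\qquad\prod_j(1-\theta_j)\ge\frac12.$$
This yields
$$\Lambda'D_{\rm KL}(Q\|\nu)\le\Lambda'\ln4+\sum_j|\Delta_j|\Big(\ln\frac{10}\varepsilon+\min\{|x_j|,\ln B\}\Big). \tag{8}$$

Each $|\Delta_j|$ is at most $e^{-h/2}$ times the variation of $\lambda$ on $[x_j-h/2,x_j+h/2]$. So (7) implies, for $a\ge0$,
$$\sum_j|\Delta_j|\le6\Lambda,\qquad\sum_{|x_j|>a}|\Delta_j|\le\Lambda(2+4e^{-a}).$$
Integrating the second bound over $0\le a\le\ln B$ gives
$$\sum_j|\Delta_j|\min\{|x_j|,\ln B\}\le\Lambda(2\ln B+4).$$
The lemma follows, since $B<L$ and $2\ln4+6\ln10+4<21$. $\square$

### 4) Removing the grid

We claim that for all $y,p,f$, with $q=(1-m\delta)p+\delta\mathbf 1$,
$$l^\lambda(y,q)-l^\lambda(y,f)\le l^{\hat\lambda}(y,p)-l^{\hat\lambda}(y,f)+\frac{5\Lambda}T. \tag{9}$$

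First replace $p$ by $q$ in $l^{\hat\lambda}$. Since $q_y\ge(1-m\delta)p_y$, the term for coordinate $y$ rises by at most $-\Lambda\ln(1-m\delta)\le\Lambda/T$. The term for $i\ne y$ rises only if $q_i>p_i$. In that case $q_i\le1/2$ and $q_i-p_i\le\delta$, so the rise is at most $2\delta\Lambda$. The total rise is at most $2\Lambda/T$.

Next consider the remainder $l^{\lambda-\hat\lambda}$, which is nonnegative at $f$. All $q_i$ lie in $[\delta,1-\delta]$, and $\prod_{i\ne y}(1-q_i)\ge q_y$. By (1),
$$l^{\lambda-\hat\lambda}(y,q)\le2h\Lambda\ln\frac1{q_y}+m\Lambda\ln\frac1{1-\delta}\le\frac{3\Lambda}T.$$
This proves (9).

Summing (9) over the rounds and applying (6) and Lemma 7, we get
$$R_T(l,\rho)\le\kappa\Lambda\big[(1+\varepsilon)K+2\ln L+6\ln(1/\varepsilon)+21\big]+5\Lambda.$$
The forecaster does not depend on $\varepsilon$, so we may take $\varepsilon=1/(1+K)$. The right side is then at most $\kappa\Lambda\Psi(K,L)$. $\square$

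## Appendix B: Proof of Theorem 2

We use the losses with
$$\lambda_{a,b}(s)=\min\{1,\,s/a,\,(1-s)/b\},\qquad0<a,b\le1/8.$$
They satisfy (3), are bounded, and have $\Lambda=1$.

The advice will be fixed in advance. Hidden random variables will determine the loss, a competitor, and the means $p_t$ of conditionally independent outcomes. Given these variables and the past, the expected regret in round $t$ is
$$D^\lambda(p_t\|q_t)-D^\lambda(p_t\|f_t). \tag{10}$$

Index the experts by strings of $k+2$ bits, where $k=\lfloor\log_2N\rfloor-2$. Any remaining experts are duplicates.

**Phases.** A phase has a scale $\sigma\le1/8$ and a length $n$. Each expert predicts $\sigma$ or $4\sigma$, according to one designated bit of its index. The outcomes have mean $\sigma$ or $4\sigma$, according to a hidden bit $Z$.

Let $q_t'$ be $q_t$ clipped to $[\sigma,4\sigma]$. If $a\le\sigma$, then (2) gives
$$D^\lambda(p_t\|q_t)\ge D_{\rm KL}(p_t\|q_t').$$
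Let $\mathcal H$ contain the forecaster's coins and all earlier outcomes and hidden bits. Expected log-loss redundancy is at least mutual information [16], so
$$E\sum_{t\text{ in the phase}}D_{\rm KL}(p_t\|q_t')\ge I(Z;Y^n\mid\mathcal H)\ge H(Z\mid\mathcal H)-e^{-\sigma n/2}. \tag{11}$$
For the last step, the binary entropy of $z$ is at most $2\sqrt{z(1-z)}$. Hence $H(Z\mid Y^n,\mathcal H)$ is at most the $n$th power of the Bhattacharyya coefficient of the two outcome laws. That coefficient is at most $1-\frac12(\sqrt{4\sigma}-\sqrt\sigma)^2=1-\sigma/2$.

**Stage 1.** Run one phase for each of the first $k$ index bits, with $\sigma=1/8$, length $\lceil16\ln T\rceil$, and independent fair hidden bits. The competitor has these hidden bits as its first $k$ bits. By (10) and (11), the expected regret of the stage is at least
$$k(\ln2-1/T)\ge\ln N-\ln8-1.$$

**Stage 2.** Put
$$R=\Big\lfloor\frac{\ln T}{2\ln\ln T}\Big\rfloor,\quad\Gamma=1+27\ln R,\quad\sigma_j=\frac{\Gamma^{j-R}}8,\quad n_j=\Big\lceil\frac{2\ln R}{\sigma_j}\Big\rceil.$$
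Note that $n_j\le3\ln R/\sigma_j$. Run phases $j=1,\dots,R$ with these scales and lengths, all using index bit $k+1$.

The hidden bits are $Z_j=Z_{j-1}\oplus F_j$, where $Z_0=0$ and the $F_j$ are independent Bernoulli$(1/j)$. Let $j^*$ be the last index with $F_j=1$. Set $a=\sigma_{j^*}$, and let bit $k+1$ of the competitor be $Z_R$.

The event $\{j^*\le j\}$ has probability $\prod_{i=j+1}^R(1-1/i)=j/R$. It is independent of everything up to the end of phase $j$. On this event, the competitor is correct in phase $j$ and $a\le\sigma_j$. Also $H(Z_j\mid\mathcal H)\ge(\ln j)/j$. By (11), the phases $j\ge j^*$ contribute in expectation at least
$$\sum_{j=1}^R\frac jR\Big(\frac{\ln j}j-\frac1R\Big)\ge\ln R-2.$$

In a phase $j<j^*$ the competitor may be wrong. But $w\le2/a$ on $(0,1/2]$, so (10) is at least $-9\sigma_j^2/a$. These phases contribute at least
$$-27\ln R\sum_{j<j^*}\frac{\sigma_j}{\sigma_{j^*}}\ge-\frac{27\ln R}{\Gamma-1}=-1.$$
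The stage therefore contributes at least $\ln R-3$.

**Stage 3.** Run an independent copy of Stage 2 with the two outcomes interchanged. It uses the last index bit and determines $b$. It also contributes at least $\ln R-3$.

For large $T$ we have $\Gamma\le\ln T$, and so $\sum_jn_j\le\Gamma^R\le\sqrt T$. The three stages take at most $17\sqrt T\ln T+2\sqrt T\le T$ rounds. In any remaining rounds, all experts predict $1/2$ and the outcomes are fair, so (10) is nonnegative.

Finally, $\ln R\ge\ln\ln T-\ln\ln\ln T-1$ for large $T$. Adding the three stages gives the claimed bound in expectation. Some realization of the hidden variables and outcomes attains it. $\square$

## Appendix C: Proof of Corollary 3

We use the notation of Appendix A with $T=n$, which also covers the separable case. Run the forecaster on the sample with advice $f_t=f(X_t)$. Let $q_t(x)$ be the forecast it would issue in round $t$ if $X_t=x$. This function depends only on the first $t-1$ samples.

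**Part (a).** Put $\bar q=\frac1n\sum_tq_t$, as in the progressive mixture rule [17]. Convexity gives $\mathcal R_l(\bar q)\le\frac1n\sum_t\mathcal R_l(q_t)$ for all the losses at once. Moreover, $E\,\mathcal R_l(q_t)=E\,l(Y_t,q_t(X_t))$. Taking expectations in Theorem 1 or Theorem 4 proves (a).

**Part (b).** We adapt the shifted-loss idea of [18]. In the definition of $S_t$, replace each $\xi_\tau$ by $\varphi(\xi_\tau)$, where
$$\varphi(z)=\ln\frac{1+e^z}2.$$
Inequality (5) remains valid. The resulting forecaster therefore satisfies
$$E_{Q\times\rho}\sum_t\varphi(\xi_t)\le K+D_{\rm KL}(Q\|\nu). \tag{12}$$
Let $\tilde q$ be the average of its forecasts $q_t$.

Each summand of $l^b$ is at most $L$. A summand with $i\ne y$ and $p_i\le1/2$ is at most $2p_i$. Hence $0\le l^b\le2L+2$, and $|\xi_t|\le3L$.

Put $\beta=1/(8L)$. Integrating $\tanh u\ge u/(1+u)$ gives, for $|z|\le3L$,
$$2\varphi(z)=z+2\ln\cosh\frac z2\ge z+\frac{z^2}{4+2|z|}\ge z+\beta z^2.$$
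Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, it follows that $e^{-2\beta\varphi(z)}\le1-\beta z$.

Let $E_t$ denote expectation given the first $t-1$ samples. For each $(b,f)$,
$$E_t\exp\big(\beta E_t\xi_t-2\beta\varphi(\xi_t)\big)\le e^{\beta E_t\xi_t}(1-\beta E_t\xi_t)\le1.$$
By Markov's inequality, with probability at least $1-\zeta$,
$$E_{\nu\times\pi}\exp\sum_t\big(\beta E_t\xi_t-2\beta\varphi(\xi_t)\big)\le1/\zeta.$$
This event does not involve $l$ or $\rho$. On it, the variational formula and (12) give, for all $Q$ and $\rho$,
$$E_{Q\times\rho}\sum_tE_t\xi_t\le(2+8L)\big(K+D_{\rm KL}(Q\|\nu)\big)+8L\ln\frac1\zeta.$$

For a given loss, take $Q$ from Lemma 7 with $\varepsilon=1$. Taking conditional expectations in (9) shows that
$$\sum_t\big[\mathcal R_l(q_t)-E_\rho\mathcal R_l(f)\big]\le2\kappa\Lambda\,E_{Q\times\rho}\sum_tE_t\xi_t+5\Lambda.$$
Now use $D_{\rm KL}(Q\|\nu)\le\ln L+11$ and $L>2$, divide by $n$, and apply convexity. $\square$

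## Appendix D: Proof of Theorem 5

We work in the affine hull of the simplex, which has dimension $d=m-1$, with the Euclidean norm. For a smooth function $F$, put
$$l_F(y,q)=F(e_y)-F(q)-\nabla F(q)\cdot(e_y-q).$$
This is linear in $F$, and it is a proper loss when $F$ is convex. Its Hessian in $q$ is $\nabla^2F(q)+\nabla^3F(q)[q-e_y]$.

Let $F_0(q)=|q|^2/2$, and suppose that the second and third derivatives of $\phi$ have operator norm at most $1/4$. Then $F_0\pm\phi$ are convex. The losses $l_{F_0\pm\phi}$ are also convex, because $1-1/4-\sqrt2/4>0$. Their excess risks are at most $\frac58|p-q|^2$, which is at most $D_{\rm KL}(p\|q)$ by Pinsker's inequality.

Choose probability vectors $z_1,\dots,z_T$ with all coordinates at least $1/(2m)$ and mutual distances at least $2r$. This is possible with $r=c'_mT^{-1/d}\le1/(4m)$. Draw $y_t\sim z_t$ independently, and set
$$v=\frac{e_1-e_2}{\sqrt2},\qquad\eta_t=v\cdot(e_{y_t}-z_t).$$
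Then $|\eta_t|\le\sqrt2$ and $E\eta_t^2\ge1/(2m)$.

Fix a smooth $\psi$ supported in the open unit ball, with $\psi(u)=(v\cdot u)^2/2$ for $|u|\le1/2$. Define
$$\phi(q)=\alpha r^3\sum_t\eta_t\,\psi\Big(\frac{q-z_t}r\Big).$$
The summands have disjoint supports, which avoid the vertices. A small enough $\alpha=\alpha(m)\in(0,1]$ therefore ensures the required derivative bounds.

Put $\beta=\alpha r/(2m)$. For $\omega=\pm1$, let expert $\omega$ predict $z_t+\omega\beta v$. This advice does not depend on the outcomes. We evaluate the regret to expert $\omega$ under the loss $l_{F_0+\omega\phi}$, and average over $\omega$.

By linearity, the forecaster's averaged loss in round $t$ is $l_{F_0}(y_t,q_t)$. By properness, its expectation is at least $E\,l_{F_0}(y_t,z_t)$. For the experts,
$$l_\phi(y_t,z_t+\omega\beta v)=\alpha r\eta_t\Big(\frac{\beta^2}2-\omega\beta\eta_t\Big),$$
so their averaged loss is
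$$l_{F_0}(y_t,z_t)+\frac{\beta^2}2-\alpha r\beta\eta_t^2.$$
The expected averaged regret is therefore at least
$$T\Big(\frac{\alpha r\beta}{2m}-\frac{\beta^2}2\Big)=\frac{\alpha^2r^2T}{8m^2}=c_mT^{1-2/d}.$$
Some outcome sequence and some $\omega$ attain this value. $\square$

## References

[1] A. Painsky and G. Wornell, "On the universality of the logistic loss function," *ISIT*, 2018.

[2] A. Painsky and G. W. Wornell, "Bregman divergence bounds and universality properties of the logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, 1998.

[4] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] A. Chernov and V. Vovk, "Prediction with expert evaluators' advice," *ALT*, 2009.

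[6] A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk, "Supermartingales in prediction with expert advice," *Theoret. Comput. Sci.*, vol. 411, 2010.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder, "Omnipredictors," *ITCS*, 2022.

[8] P. Okoroafor, R. Kleinberg, and M. P. Kim, "Near-optimal algorithms for omniprediction," arXiv:2501.17205, 2025.

[9] J. Liu, H. Luo, and L. J. Ratliff, "Omniprediction for all mixable proper losses and beyond," arXiv:2610.41023, 2026.

[10] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, "U-calibration: Forecasting for an unknown agent," *COLT*, 2023.

[11] R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, "Toward simultaneously optimal regret in U-calibration," arXiv:2606.18527, 2026.

[12] E. H. Shuford, A. Albert, and H. E. Massengill, "Admissible probability measurement procedures," *Psychometrika*, vol. 31, 1966.

[13] M. D. Reid and R. C. Williamson, "Composite binary losses," *J. Mach. Learn. Res.*, vol. 11, 2010.

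[14] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] V. Vovk, "Derandomizing stochastic prediction strategies," *Mach. Learn.*, vol. 35, 1999.

[16] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[17] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[18] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588, 2023.
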